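# Efficient and Group Strategyproof Forecasting Competitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Frongillo et al. [2020] proposed SHELF, a mechanism meant to be truthful while finding the best of $n$ forecasters from $O(\log(n/\delta)/\epsilon^2)$ events. SHELF turns out to be manipulable, and the truthful ELF mechanism needs order $n\log n$ events and can be manipulated by a pair of forecasters. We give a mechanism that attains the logarithmic bound and is exactly truthful for coalitions of every size. No group can misreport so that one member gains and none loses. No contestant who controls several entries can gain by hedging across them. The number of events is asymptotically optimal, including its leading constant, even among mechanisms that ignore incentives.

## 1 Introduction

A forecasting competition collects predictions from $n$ forecasters and awards one prize. The designer wants honest predictions. She also wants a forecaster who leads by $\epsilon$ in accuracy to win with probability $1-\delta$, using few events.

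Witkowski et al. [2018, 2023] introduced the truthful ELF mechanism. Frongillo et al. [2020] showed that it needs $\Theta(n\log n)$ events for fixed $\epsilon,\delta$. Their main result (Theorems 14 and 15) asserts that SHELF is truthful and needs only $\frac{2}{\epsilon^2}\ln\frac{4(n-1)}{\delta}$ events. A note in that manuscript flags an error in the truthfulness argument, and Section 3 gives a counterexample. The published version [Frongillo et al., 2021] obtains $O(\log(n/\delta)/\epsilon^2)$ events with approximate truthfulness. Komiyama et al. [2025] achieve exact truthfulness online, with polynomial dependence on $n$.

All of these guarantees concern a forecaster acting alone. But contestants can coordinate, and one contestant may submit several entries. Our mechanism, CLEF (Claims and a Lottery for Eliciting Forecasts), handles both. The terms below are defined in Section 2.

**Theorem 1.** *For $n\ge2$ forecasters, $m\ge3$ events and $\delta\in(0,1)$, CLEF is group strategyproof and team truthful. It satisfies*

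$$m_\delta(M_{\rm CLEF},n,\epsilon)\le\frac{1}{2\epsilon^2}\left(\sqrt{\ln\tfrac{3(n-1)}{\delta}}+\sqrt{\ln\tfrac3\delta}\right)^2+O\!\left(\frac1\epsilon\ln\frac n{\delta\epsilon}\right)=O\!\left(\frac{\log(n/\delta)}{\epsilon^2}\right).$$

The coefficient of $1/\epsilon^2$ is below that of the SHELF bound for every $n$ and $\delta$. For fixed $\delta$ it is $(\frac12+o(1))\ln n$, which is four times smaller and is best possible (Proposition 19).

Collusion has been studied for mechanisms that pay forecasters. Chun and Shachter [2011] show that standard payment rules admit arbitrage by coalitions. Neyman and Roughgarden [2021] construct arbitrage-free rules, and Edwards [2024] treats arbitrage in expectation. These works do not address selecting an accurate winner.

Our construction borrows several ideas. A fixed priority order comes from serial dictatorship, and optimizing on a participant's behalf is the revelation principle. Requiring an entry to beat earlier ones by a margin resembles the Ladder of Blum and Hardt [2015]. Overriding small incentives with a small truthful lottery follows Nissim et al. [2012]. Two further ingredients deal with coalitions:

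- a rule under which one honest entry is almost as powerful as it and all later entries together (Lemma 11);
- a correction and a lottery that remove the remaining error without creating new gains from collusion (Section 5).

The result has limits. We use the model of Frongillo et al. [2020, 2021], where beliefs are fixed and treat events as independent, rather than the Bayesian model of Witkowski et al. [2023]. CLEF resolves near ties by a public priority order, so it is not anonymous. Its incentives are strict only outside a degenerate set of beliefs. When forecasters with different beliefs exchange side payments, our guarantee is approximate (Proposition 17). Finally, the lower-order constants are large, and our running time bound is polynomial only for fixed $\epsilon$.

## 2 Model and Definitions

There are $n\ge2$ forecasters and $m$ independent binary events, with unknown probabilities $\theta\in[0,1]^m$ and outcomes $x\in\{0,1\}^m$. Outside the examples of Section 3, we assume $m\ge3$. Forecaster $i$ has belief $\hat\theta_i\in[0,1]^m$ and reports $y_i\in[0,1]^m$. A selection mechanism $M(y,x)$ outputs exactly one forecaster, possibly at random.

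For $p\in[0,1]^m$, let $P_p$ and $\mathbb E_p$ refer to independent outcomes with means $p$. Write
$$V_i(y;p)=P_p(M(y,x)=i).$$
The mechanism is **truthful** if $y_i=p$ maximizes $V_i(y;p)$ for all $i$, all $p$ and all reports of the others. Each of the next two properties implies truthfulness.

**Definition 2.** *$M$ is **group strategyproof** if the following holds for all profiles $\hat\theta$ and $y$. If $V_i(y;\hat\theta_i)\ge V_i(\hat\theta;\hat\theta_i)$ for every $i$ with $y_i\ne\hat\theta_i$, then $V_i(y;\hat\theta_i)\le V_i(\hat\theta;\hat\theta_i)$ for every $i$.*

This is the strong form of the property: unless some liar is hurt, nobody is helped. The next definition covers a set of entries with one owner, who does not care which of them wins.

**Definition 3.** *$M$ is **team truthful** if, for every $C\subseteq[n]$, every belief $p$ and all reports outside $C$, the sum $\sum_{j\in C}V_j(y;p)$ is maximized by setting $y_j=p$ for all $j\in C$.*

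**Definition 4.** *The **accuracy** of forecaster $i$ is $a_i=1-\frac1m\|\hat\theta_i-\theta\|^2$. A best forecaster is denoted $i^*$, and $a^*=a_{i^*}$. We let $m_\delta(M,n,\epsilon)$ be the least $m_0$ such that, for $m>m_0$ and truthful reports, $M$ selects $i^*$ with probability at least $1-\delta$ whenever all other accuracies are at most $a^*-\epsilon$.*

Norms are Euclidean unless marked. The quadratic score is $R_q(r_k,x_k)=1-(r_k-x_k)^2$. The total score of a vector $r$ is $S(r)=\sum_kR_q(r_k,x_k)$, with the dependence on $x$ suppressed.

Our mechanisms have one parameter $\alpha\in(0,1)$. Set
$$L=22\ln\frac{4nm}{\alpha},\qquad \gamma=4ne^{-L/2},\qquad \eta=16m^4\gamma,\qquad\beta=\frac{\alpha}{3n}.$$
Then $L\ge22\ln24>64$ and $\gamma\le\alpha/(10^6n^2m^{11})$. Hence
$$\tfrac12\sqrt L\ge4,\qquad \beta\ge20nm^7\eta. \tag{1}$$

### 2.1 Useful facts

We use the standard identity
$$\mathbb E_pR_q(r_k,x_k)=1-p_k(1-p_k)-(r_k-p_k)^2. \tag{2}$$
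We also use Hoeffding's inequality. A sum of independent variables whose ranges have lengths $\ell_k$ exceeds its mean by $t$ or more with probability at most $\exp(-2t^2/\sum_k\ell_k^2)$.

**Lemma 5.** *Let $p,r\in[0,1]^m$ and $\|r-p\|=\rho\sqrt L$. With $P_p$-probability at least $1-2e^{-L/2}$,*
$$-(\rho^2+\rho)L\le S(r)-S(p)\le-(\rho^2-\rho)L. \tag{3}$$

*Proof.* We have $S(r)-S(p)=-\|r-p\|^2+2\langle r-p,x-p\rangle$. The last term is a centered sum with range lengths $2|r_k-p_k|$. Apply Hoeffding's inequality in both directions with $t=\rho L$. □

When (3) holds we call $r$ **typical**; the vector $p$ will be clear from context. A typical $r$ always has $S(r)\le S(p)+L/4$. If also $\|r-p\|\le\frac12\sqrt L$, then $S(r)\ge S(p)-3L/4$.

A polynomial is **multilinear** if it is affine in each coordinate. For any function $f$ of the outcomes, $p\mapsto\mathbb E_pf(x)$ is multilinear. If $f$ is itself multilinear, then $\mathbb E_pf(x)=f(p)$.

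**Lemma 6.** *Let $f$ be multilinear, with $|f|\le\kappa$ at all points of $[0,1]^m$ within distance $4$ of $q\in[0,1]^m$. Then $|\partial_kf(q)|\le2\kappa$ for all $k$. If $q+u\in[0,1]^m$ and $\|u\|\le2$, then*
$$|f(q+u)-f(q)-\langle\nabla f(q),u\rangle|\le4\kappa\sum_{k<l}|u_ku_l|\le2\kappa m\|u\|^2.$$

*Proof.* The derivative $\partial_kf$ is the difference of the values obtained by setting coordinate $k$ to $1$ and to $0$. Likewise, for $k\ne l$, $\partial_k\partial_lf$ is a signed sum of four values at points within distance $\sqrt2$. So $|\partial_k\partial_lf|\le4\kappa$ on the segment from $q$ to $q+u$. Since $\partial_k^2f=0$, Taylor's theorem gives the first inequality. Cauchy–Schwarz gives the second. □

**Lemma 7.** *Suppose $q,q'\in[0,1]^m$ differ by at least $1/m$ in each of three coordinates, and let $g_0,\dots,g_m\in[-\kappa,\kappa]$. There is a multilinear $h$ with $|h|\le4m^3\kappa$ on $[0,1]^m$ and*
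$$h(q)=g_0,\qquad\nabla h(q)=(g_1,\dots,g_m),\qquad h(q')=0,\qquad\nabla h(q')=0.$$

*Proof.* Call the three coordinates $1,2,3$. For $l\le3$ let $\tau_l(p)=(p_l-q'_l)/(q_l-q'_l)$. This equals $1$ at $q$ and $0$ at $q'$, and $|\tau_l|\le m$ on the cube. For each $k\in[m]$, choose distinct $l(k),l'(k)\in\{1,2,3\}\setminus\{k\}$. Put
$$h(p)=g_0(\tau_1\tau_2+\tau_1\tau_3+\tau_2\tau_3-2\tau_1\tau_2\tau_3)+\sum_{k=1}^mg_k(p_k-q_k)\tau_{l(k)}\tau_{l'(k)}.$$
Differentiating verifies the four conditions. Also $|h|\le\kappa(3m^2+2m^3+m^3)\le4m^3\kappa$. □

## 3 ELF and SHELF

Both mechanisms award points at random and select a forecaster with the most points, breaking ties uniformly. ELF gives one point per event by a lottery. SHELF gives each forecaster a point independently, with probability equal to her quadratic score.

**SHELF is not truthful.** Take one event and three forecasters, two of whom report $1$. If the third believes $1/2$ and reports $r$, she wins with probability
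$$\tfrac12\cdot\tfrac13R_q(r,1)+\tfrac12\left(\tfrac13+\tfrac23R_q(r,0)\right).$$
This is uniquely maximized at $r=1/3$.

**ELF is not group strategyproof.** With two forecasters and one event, both mechanisms give
$$V_1(y;p)=\tfrac12+\tfrac12\left((y_2-p)^2-(y_1-p)^2\right).$$
Let the beliefs be $1/3$ and $2/3$. Under honest reports, each forecaster expects to win with probability $5/9$. If they agree to report $0$ and $1$, each expects to win with probability $2/3$.

The second example shows why we cannot use ELF as the small lottery that enforces exact incentives.

## 4 The claim mechanism

We begin with a deterministic mechanism whose incentive errors are tiny. The order $1,\dots,n$ is arbitrary and is announced before reports are made. We call $j$ **senior** to $i$ if $j<i$.

**Entries.** For $r\in[0,1]^m$, let $d(r)$ be the third largest of the numbers $|r_k-y_{1,k}|$. Note that
$$d(r)<1/m\quad\Longrightarrow\quad\|r-y_1\|_1\le3\ \text{ and }\ \|r-y_1\|\le2. \tag{4}$$
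Forecaster $i\ge2$ is **active** if $d(y_i)\ge1/m$, and **inactive** otherwise. Set $z_i=y_i$ if $i$ is active or $i=1$, and $z_i=y_1$ otherwise. Define the functions of $x$
$$T=\max_jS(z_j),\qquad H_i=\max_{j<i}S(z_j)\quad(i\ge2).$$

**Claims.** Let $N=\lceil\sqrt{m/L}\,\rceil$ and $\Gamma=\{0,\frac1N,\dots,1\}^m$. Each $p\in[0,1]^m$ has a nearest point $\bar p\in\Gamma$, with $\|\bar p-p\|\le\frac12\sqrt L$.

An **option** for forecaster $i\ge2$ is either a claim $r\in\Gamma$ or a pass. For a claim, define a set of outcomes and a fee:
$$B_i(r)=\{x:S(r)\ge H_i+14L\},\qquad\phi(r,p)=\gamma(1+\|r-p\|^2).$$
For a pass, the set is empty and the fee is zero. The fee is used only to rank options. Let
$$v_i(r,p)=P_p(B_i(r))-\phi(r,p),\qquad G_i(p)=\max_{\text{options }r}v_i(r,p)\ge0.$$
The mechanism assigns to $i$ an option $r_i$ maximizing $v_i(\cdot,z_i)$, with a fixed tie-breaking rule.

Two properties of $G_i$ will be essential. It depends only on the reports of forecasters senior to $i$. It also cannot increase when $H_i$ increases pointwise.

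**Selection.** The claim of $i$ **succeeds** if
$$x\in B_i(r_i)\qquad\text{and}\qquad S(z_i)\ge\max\{T,S(r_i)\}-L.$$
If a claim succeeds, its owner wins. Otherwise the most senior $i$ with $S(z_i)\ge T-31L$ wins **by default**. Denote the winner by $w$.

**Lemma 8.** *At most one claim succeeds, no inactive forecaster wins, and $S(y_w)>\max_jS(y_j)-32L$.*

*Proof.* A successful claim of $i$ gives $S(z_i)\ge H_i+13L$. So no senior forecaster is within $L$ of $T$, and no senior claim succeeds.

An inactive forecaster has $z_i=z_1$. She therefore cannot have a successful claim, and forecaster 1 precedes her in the default rule.

Thus $S(y_w)=S(z_w)\ge T-31L$. Finally, (4) gives $|S(y_j)-S(z_j)|\le2\|y_j-z_j\|_1\le6<L$ for every $j$. □

### 4.1 Approximate truthfulness

**Lemma 9.** *Let $i\ge2$ and $p\in[0,1]^m$. Call an option best if it maximizes $v_i(\cdot,p)$.*

*(a) If some $z_j$ with $j<i$ is within $\frac12\sqrt L$ of $p$, then $G_i(p)=0$.*

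*(b) If passing is best, then some $z_j$ with $j<i$ is within $\frac92\sqrt L$ of $p$.*

*(c) If a claim $r$ is best, then $\|r-p\|\le\frac32\sqrt L$.*

*Proof.* (a) Take any claim $r$. When $r$ and $z_j$ are typical, $S(r)\le S(z_j)+L$, so $x\notin B_i(r)$. Hence $P_p(B_i(r))\le\gamma\le\phi(r,p)$.

(b) Suppose every senior entry is farther away. When these entries and $\bar p$ are typical,
$$H_i\le S(p)-\tfrac{63}4L\le S(\bar p)-15L.$$
So $v_i(\bar p,p)\ge1-\gamma-\gamma(1+m)>0$, and passing is not best.

(c) Suppose $r$ is farther away. When $r$ and $\bar p$ are typical, $S(r)\le S(p)-\frac34L\le S(\bar p)$. Thus $P_p(B_i(r))\le P_p(B_i(\bar p))+\gamma$. But the fee for $r$ exceeds the fee for $\bar p$ by at least $2L\gamma$, so $r$ is not best. □

Fix the reports, and let $W_i(p)=P_p(w=i)$. This is multilinear in $p$. Call $x$ **good for $p$** if $\bar p$, all entries $z_j$ and all assigned claims $r_j$ are typical. There are at most $2n$ such vectors, so $x$ is good with $P_p$-probability at least $1-\gamma$. For good $x$ we have $T\le S(p)+L/4$. Therefore, for $i\ge2$,
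$$\text{some }j\ge i\text{ wins by default}\quad\Longrightarrow\quad H_i<T-31L<S(p)-30L. \tag{5}$$

**Lemma 10.** *Let $i\ge2$.*

*(a) If $\|p-z_i\|\le\frac12\sqrt L$, then $|W_i(p)-P_p(B_i(r_i))|\le\gamma$.*

*(b) If $\|p-y_1\|\le\frac12\sqrt L$, then $W_i(p)\le\gamma$.*

*Proof.* Let $x$ be good for $p$.

(a) We show that $w=i$ exactly when $x\in B_i(r_i)$. We have $S(z_i)\ge S(p)-3L/4$, and every entry and assigned claim scores at most $S(p)+L/4$. So the claim of $i$ succeeds exactly when $x\in B_i(r_i)$.

It remains to rule out a win by default. In that case (5) gives $H_i<S(p)-30L$.

- If $r_i$ is a pass, Lemma 9(b) applied at $z_i$ gives a senior entry within $5\sqrt L$ of $p$. It scores at least $S(p)-30L$, a contradiction.
- If $r_i$ is a claim, Lemma 9(c) gives $\|r_i-p\|\le2\sqrt L$. Then $S(r_i)\ge S(p)-6L>H_i+14L$, so the claim succeeds, again a contradiction.

(b) No entry or assigned claim scores more than $S(z_1)+L$. So no claim succeeds, and forecaster 1 wins by default. □

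The next lemma is the key to handling teams. Whatever they report, forecasters $i,\dots,n$ together obtain little more than $G_i(p)$.

**Lemma 11.** *For all reports, all $p$ and all $i\ge2$,*
$$\sum_{j\ge i}W_j(p)\le G_i(p)+(m+2)\gamma.$$

*Proof.* We find a single $r\in\Gamma$ such that every good $x$ with $w\ge i$ lies in $B_i(r)$. This suffices, because $P_p(B_i(r))\le G_i(p)+\gamma(1+m)$.

Let $j_0$ be the least $j\ge i$ with $\|z_j-p\|\le3\sqrt L$, if there is one. If $j_0$ exists and $r_{j_0}$ is a claim within $\frac32\sqrt L$ of $p$, take $r=r_{j_0}$. Otherwise take $r=\bar p$. In either case $S(r)\ge S(p)-4L$ for good $x$.

Now let $x$ be good and $w=j\ge i$. There are three cases.

1. *Forecaster $j$ wins by default.* By (5), $S(r)>H_i+26L$.

2. *Her claim succeeds and $\|z_j-p\|>3\sqrt L$.* Then $S(z_j)\le S(p)-6L$, so
$$H_i+14L\le H_j+14L\le S(r_j)\le S(z_j)+L\le S(p)-5L\le S(r).$$

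3. *Her claim succeeds and $\|z_j-p\|\le3\sqrt L$.* Then $j_0$ exists, and $S(z_{j_0})\ge S(p)-12L$. If $j>j_0$, we would have $S(r_j)\ge S(z_{j_0})+14L\ge S(p)+2L$, although $r_j$ is typical. So $j=j_0$. Now either $r=r_j$, or $r=\bar p$ and $S(r_j)\le S(p)-\frac34L\le S(r)$. Both give $S(r)\ge S(r_j)\ge H_i+14L$.

In each case $x\in B_i(r)$. □

## 5 CLEF

CLEF modifies the claim mechanism in two ways. A correction removes its incentive errors to first order, and a bonus outweighs what remains. Forecaster 1 pays for both. To protect her incentives, we make the expected value of each payment, and its gradient, vanish at her report.

**The correction.** Fix the reports and an active $i$. Let $f_i(p)=W_i(p)-P_p(B_i(r_i))$. By Lemma 10 and (1), $|f_i|\le\gamma$ within distance $4$ of $y_i$, and $|W_i|\le\gamma$ within distance $4$ of $y_1$.

Consider $v_i(r_i,\cdot)-W_i=-f_i-\phi(r_i,\cdot)$ at $y_i$. Its absolute value is at most $(m+2)\gamma$, and by Lemma 6 its partial derivatives are at most $4\gamma$ in absolute value. At $y_1$, the value and partial derivatives of $W_i$ are at most $2\gamma$ in absolute value.

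Apply Lemma 7 with $\kappa=2m\gamma$, once with $(q,q')=(y_i,y_1)$ and once with the roles reversed, and add the results. This gives a multilinear $h_i$ with $|h_i|\le16m^4\gamma=\eta$ such that $U_i=W_i+h_i$ satisfies:

- at $y_i$, the value and gradient of $U_i$ equal those of $v_i(r_i,\cdot)$;
- at $y_1$, the value and gradient of $U_i$ are zero.

All derivatives here are in $p$, with the reports and options held fixed. For inactive $i$, set $h_i=0$, so that $U_i=W_i=0$.

**Lemma 12.** *Let $i\ge2$, $p\in[0,1]^m$ and $u=p-y_1$.*

*(a) $U_i(y_1)=0$ and $U_i(y_i)=G_i(y_i)$.*

*(b) If $\|p-y_i\|\le2$, then $U_i(p)\le G_i(p)+3m\eta\|p-y_i\|^2$.*

*(c) If $\|u\|\le2$, then $|U_i(p)|\le5\eta\sum_{k<l}|u_ku_l|$.*

*Proof.* If $i$ is inactive, then $G_i(y_i)=0$ by (4) and Lemma 9(a). The rest follows from $U_i=0\le G_i$.

Let $i$ be active. Part (a) holds by construction, since $r_i$ is best at $y_i$.

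For (b), the function $U_i-v_i(r_i,\cdot)=(f_i+h_i)+\phi(r_i,\cdot)$ has zero value and gradient at $y_i$. It therefore equals the sum of the first-order Taylor remainders of its two summands. Lemma 6 bounds the first, and the second is at most $\gamma\|p-y_i\|^2$. Hence
$$U_i(p)-v_i(r_i,p)\le\big(2m(\gamma+\eta)+\gamma\big)\|p-y_i\|^2\le3m\eta\|p-y_i\|^2.$$
Now use $v_i(r_i,p)\le G_i(p)$.

For (c), apply Lemma 6 to $U_i$ at $y_1$, with $\kappa=\gamma+\eta\le\frac54\eta$. □

**The bonus.** For a report $r$, let $\sigma_k=\operatorname{sign}(r_k-y_{1,k})$ and
$$A(r,x)=\frac1{m^3}\sum_{k<l}\ \sum_{t\notin\{k,l\}}\sigma_k\sigma_l\,(x_k-y_{1,k})(x_l-y_{1,l})\,R_q(r_t,x_t).$$
There are at most $m^3/2$ terms, so $|A|\le\frac12$. With $u=p-y_1$, define
$$D(r,p)=\frac1{m^3}\sum_{k<l}\ \sum_{t\notin\{k,l\}}|u_ku_l|\,(r_t-p_t)^2.$$

**Lemma 13.** *For all $r,p\in[0,1]^m$,*
$$\mathbb E_pA(p,x)-\mathbb E_pA(r,x)\ge D(r,p)\ge\frac{d(p)^2}{m^3}\|r-p\|^2,\qquad|\mathbb E_pA(r,x)|\le\frac{\|u\|^2}{2m}.$$

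*Proof.* By independence, the term indexed by $k,l,t$ has expectation $\sigma_k\sigma_lu_ku_l\,\mathbb E_pR_q(r_t,x_t)$. Since $R_q\ge0$, this is at most $|u_ku_l|\,\mathbb E_pR_q(r_t,x_t)$, with equality when $r=p$. The first inequality now follows from (2).

For the second, observe that for each $t$, two of the three largest coordinates of $|u|$ have indices other than $t$. For the last, use $R_q\le1$ and $\sum_{k<l}|u_ku_l|\le m\|u\|^2/2$. □

**The mechanism.** $M_{\rm CLEF}$ selects each $i\ge2$ with probability
$$\pi_i=(1-\alpha)\big(\mathbb 1(w=i)+h_i(x)\big)+\beta\left(1+\frac{\|y_1-x\|^2}{m}+A(y_i,x)\right).$$
It selects forecaster 1 with probability $\pi_1=1-\sum_{i\ge2}\pi_i$.

The last bracket lies in $[\frac12,\frac52]$, and $|h_i|\le\beta/2$ by (1). Thus
$$0\le\pi_i-(1-\alpha)\mathbb 1(w=i)\le3\beta=\alpha/n\qquad(i\ge2). \tag{6}$$
Summing gives $\pi_1\ge(1-\alpha)\mathbb 1(w=1)$. So $\pi$ is a probability distribution, and $\pi_w\ge1-\alpha$ for all reports and outcomes.

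### 5.1 Truthfulness

Let $b_0(p)=\beta\big(1+\frac1m\sum_kp_k(1-p_k)\big)$, which depends on no report. For $i\ge2$, taking expectations gives
$$V_i(y;p)=b_0(p)+\frac\beta m\|p-y_1\|^2+\beta\,\mathbb E_pA(y_i,x)+(1-\alpha)U_i(p). \tag{7}$$
We first show that, under her own belief, forecaster 1 minimizes every rival's chance by being honest.

**Lemma 14.** *For all $y,p$ and $i\ge2$, we have $V_i(y;p)\ge b_0(p)+\frac{\beta}{4m}\|p-y_1\|^2$, with equality if $y_1=p$.*

*Proof.* Let $u=p-y_1$. We have $U_i(p)\ge-3m\eta\|u\|^2$. For $\|u\|\le2$ this follows from Lemma 12(c), and otherwise from $U_i\ge-\eta$. By (7), Lemma 13 and (1),
$$V_i(y;p)-b_0(p)\ge\left(\frac\beta m-\frac\beta{2m}-3m\eta\right)\|u\|^2\ge\frac\beta{4m}\|u\|^2.$$
If $u=0$, the last three terms of (7) vanish. □

For the other forecasters, put
$$b_1(p)=b_0(p)+\frac\beta m\|p-y_1\|^2+\beta\,\mathbb E_pA(p,x).$$
This is nonnegative and depends on no report except $y_1$.

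**Lemma 15.** *Let $C\subseteq\{2,\dots,n\}$ be nonempty and $i=\min C$. For all $y$ and $p$,*
$$\sum_{j\in C}V_j(y;p)\le|C|\,b_1(p)+(1-\alpha)G_i(p)-\frac\beta2\sum_{j\in C}D(y_j,p).$$
*Equality holds if $y_j=p$ for all $j\in C$.*

*Proof.* By (4), $\|z_i-y_i\|\le2$. So Lemma 9(a) and (1) give
$$\|p-y_i\|\le2\quad\Longrightarrow\quad G_j(p)=0\text{ for all }j>i. \tag{8}$$
If all members report $p$, then Lemma 12(a) and (8) give $\sum_{j\in C}U_j(p)=G_i(p)$. Equality then follows from (7).

For the inequality, by (7) and Lemma 13 it suffices to prove
$$\sum_{j\in C}U_j(p)\le G_i(p)+\frac\beta2\sum_{j\in C}D(y_j,p). \tag{9}$$
When $d(p)\ge\frac1{2m}$, Lemma 13 and (1) give
$$\frac\beta2D(y_j,p)\ge\frac{\beta}{8m^5}\|y_j-p\|^2\ge3nm\eta\|y_j-p\|^2. \tag{10}$$
We distinguish three cases.

1. *$d(p)\ge\frac1{2m}$, and every member reports within distance $2$ of $p$.* Sum Lemma 12(b) over $C$, and apply (8) and (10).

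2. *$d(p)\ge\frac1{2m}$, and some member reports farther away.* By Lemma 11,
$$\sum_{j\in C}U_j(p)\le G_i(p)+(m+2)\gamma+(n-1)\eta\le G_i(p)+n\eta.$$
By (10), that member's term $\frac\beta2D(y_j,p)$ alone exceeds $n\eta$.

3. *$d(p)<\frac1{2m}$.* Since $G_i\ge0$, it is enough to show $U_j(p)\le\frac\beta2D(y_j,p)$ for each member $j$. This is clear if $j$ is inactive, so let $j$ be active. Put $u=p-y_1$, let $k,l$ index the two largest coordinates of $|u|$, and let $\omega=|u_ku_l|$. By (4) and Lemma 12(c),
$$U_j(p)\le\tfrac52m^2\eta\,\omega.$$
Because $j$ is active, some $t\notin\{k,l\}$ has $|y_{j,t}-y_{1,t}|\ge\frac1m$. Also $|u_t|\le d(p)<\frac1{2m}$, so $|y_{j,t}-p_t|\ge\frac1{2m}$. Keeping only the term of $D$ indexed by $k,l,t$ and using (1),
$$\frac\beta2D(y_j,p)\ge\frac{\beta\omega}{8m^5}\ge\tfrac52m^2\eta\,\omega.$$

This proves (9) in every case. □

**Theorem 16.** *$M_{\rm CLEF}$ is team truthful and group strategyproof.*

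*Proof.* Consider a nonempty team $C$ with belief $p$. If $1\in C$, Lemma 14 gives
$$\sum_{j\in C}V_j(y;p)=1-\sum_{j\notin C}V_j(y;p)\le1-(n-|C|)\,b_0(p),$$
and honest reporting attains this bound. If $1\notin C$, let $i=\min C$. By Lemma 15, the team wins with probability at most $|C|b_1(p)+(1-\alpha)G_i(p)$. This does not depend on the team's reports, and honest reporting attains it. So CLEF is team truthful.

Now take profiles $\hat\theta$ and $y$ such that no liar is worse off under $y$. By Lemma 14,
$$V_1(y;\hat\theta_1)\le1-(n-1)\,b_0(\hat\theta_1)=V_1(\hat\theta;\hat\theta_1),$$
and the inequality is strict if $y_1\ne\hat\theta_1$. So forecaster 1 is honest and does not gain. In particular, the functions $d$, $D$ and $b_1$ are the same under both profiles.

Use hats for quantities computed from the honest profile. We show by induction on $i\ge2$ that $H_i\ge\hat H_i$ pointwise and that $i$ does not gain. To start, $H_2=\hat H_2$.

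Suppose $H_i\ge\hat H_i$. Then $G_i\le\hat G_i$. Applying Lemma 15 with $C=\{i\}$ to both profiles gives
$$V_i(y;\hat\theta_i)\le V_i(\hat\theta;\hat\theta_i)-\frac\beta2D(y_i,\hat\theta_i).$$
So $i$ does not gain. If $i<n$, we continue the induction as follows.

- If $i$ is honest, then $z_i=\hat z_i$, so $H_{i+1}\ge\hat H_{i+1}$.
- If $i$ lies, she is not worse off, so $D(y_i,\hat\theta_i)=0$. Lemma 13 then forces $d(\hat\theta_i)=0$. Thus she is inactive in the honest profile, and $\hat H_{i+1}=\hat H_i\le H_i\le H_{i+1}$.

Hence nobody gains. □

Lemmas 13–15 also show when individual incentives are strict. They always are for forecaster 1. For anyone else, they are strict whenever her belief differs from $y_1$ in at least three coordinates.

Strictness everywhere can be obtained by running, with an arbitrarily small probability, the one-event ELF lottery on a uniformly random event. That lottery selects $i$ with probability $\frac1n(1+s_i-\frac1{n-1}\sum_{j\ne i}s_j)$, where $s_j$ is $j$'s quadratic score on the event. A team's total has coefficient $\frac{n-|C|}{n(n-1)}$ on each member's score. So the mixture is strictly truthful and team truthful. We do not claim that it is group strategyproof.

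We can also bound the value of arbitrary arrangements for sharing the prize. The most senior member of a coalition gains at most $\alpha$, even if she dictates all later reports and collects all their winnings.

**Proposition 17.** *If $y_i=p$ and $y'_j=y_j$ for all $j<i$, then $\sum_{j\ge i}V_j(y';p)\le V_i(y;p)+\alpha$.*

*Proof.* For $i=1$, Lemma 14 gives $V_1(y;p)=1-(n-1)b_0(p)\ge1-\alpha$. For $i\ge2$, (6) and Lemma 11 bound the sum by
$$(1-\alpha)G_i(p)+(m+2)\gamma+\tfrac{n-1}{n}\alpha\le(1-\alpha)G_i(p)+\alpha.$$
By Lemma 15, $V_i(y;p)\ge(1-\alpha)G_i(p)$. □

### 5.2 Accuracy

By Lemma 8, on every outcome CLEF selects, with probability at least $1-\alpha$, a forecaster whose total score is within $32L$ of the highest. This loss is only logarithmic in $m$.

**Theorem 18.** *Let $\epsilon,\delta\in(0,1)$, take $\alpha=\delta/3$, and put*
$$Q=\tfrac12\left(\sqrt{\ln\tfrac{3(n-1)}\delta}+\sqrt{\ln\tfrac3\delta}\right)^2.$$
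*Under truthful reports, the winner has accuracy greater than $a^*-\epsilon$ with probability at least $1-\delta$, provided that either*

$$\text{(a)}\quad m\ge\frac Q{\epsilon^2}+\frac{64L}\epsilon,\qquad\text{or}\qquad\text{(b)}\quad m\ge\max\left\{\frac{32(1-a^*+\epsilon)}{\epsilon^2}\ln\frac{2n}\delta,\ \frac{64L}\epsilon\right\}.$$

*Proof.* Write $F_j=S(\hat\theta_j)$ and $\epsilon_j=a^*-a_j$. Call $j$ bad if $\epsilon_j\ge\epsilon$. By (2), $\mathbb E_\theta[F_{i^*}-F_j]=m\epsilon_j$. It suffices to show that, with probability at least $1-2\delta/3$, every bad $j$ has $F_{i^*}-F_j\ge32L$.

(a) By Hoeffding's inequality, $F_{i^*}$ falls below its mean by more than $\sqrt{\frac m2\ln\frac3\delta}$ with probability at most $\delta/3$. By a union bound, some other $F_j$ exceeds its mean by more than $\sqrt{\frac m2\ln\frac{3(n-1)}\delta}$ with probability at most $\delta/3$. Outside these events, every bad $j$ has $F_{i^*}-F_j\ge m\epsilon-\sqrt{mQ}$. This is at least $32L$, because $m\epsilon>32L$ and
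$$(m\epsilon-32L)^2\ge m\epsilon^2\left(m-\frac{64L}\epsilon\right)\ge mQ.$$

(b) For bad $j$, the difference $F_{i^*}-F_j$ is a sum of independent terms with range lengths $2|\hat\theta_{i^*,k}-\hat\theta_{j,k}|$. The triangle inequality through $\theta$ gives $\|\hat\theta_{i^*}-\hat\theta_j\|^2\le4m(1-a^*+\epsilon_j)$. Since $32L\le m\epsilon_j/2$,
$$P_\theta(F_{i^*}-F_j<32L)\le\exp\left(-\frac{m\epsilon_j^2}{32(1-a^*+\epsilon_j)}\right)\le\frac\delta{2n}.$$
The last step uses that $s^2/(1-a^*+s)$ increases with $s>0$. A union bound finishes the proof. □

Theorem 18 does not require a gap between the best two forecasters. Part (b) also shows that $O(\frac1\epsilon\log\frac n{\delta\epsilon})$ events suffice when $a^*\ge1-\epsilon$. The mechanism needs to know neither $\epsilon$ nor $a^*$.

*Proof of Theorem 1.* Take $\alpha=\delta/3$, so $L=22\ln(12nm/\delta)$. Theorem 16 gives the incentive properties. At $m=Q/\epsilon^2+\frac K\epsilon\ln\frac n{\delta\epsilon}$ we have $L=O(\ln\frac n{\delta\epsilon}+\ln K)$. So condition (a) of Theorem 18 holds there when $K$ is a large enough absolute constant. It continues to hold for larger $m$, since $m-64L/\epsilon$ is increasing for $m\ge1408/\epsilon$. The final bound follows from $\ln(1/\epsilon)\le1/\epsilon$. □

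For comparison with SHELF, note that $Q\le\ln\frac{9(n-1)}{\delta^2}<2\ln\frac{4(n-1)}\delta$.

Enumerating claims and outcomes computes CLEF in $\mathrm{poly}(n,m)(2N+2)^m$ arithmetic operations. For $m=O(\log(n/\delta)/\epsilon^2)$, this is $(n/\delta)^{O(\epsilon^{-2}\log(2/\epsilon))}$.

Frongillo et al. [2021] show that $\Omega(\log n/\epsilon^2)$ events are needed to select a forecaster within $\epsilon$ of the best, even without incentives. The standard converse argument from channel coding shows that our constant $\frac12$ is also necessary.

**Proposition 19.** *Fix $\delta\in(0,1)$ and $0<c<\frac12$. For all large $n$, and all $\epsilon$ small enough in terms of $n$, every mechanism has $m_\delta(M,n,\epsilon)\ge c\ln n/\epsilon^2$, even if it is given the true beliefs.*

*Proof.* Let $m$ be the least multiple of $2^{\lceil\log_2n\rceil}$ exceeding $c\ln n/\epsilon^2$. Repeating the columns of a Hadamard matrix gives orthogonal vectors $s_1,\dots,s_n\in\{\pm1\}^m$. Let $\hat\theta_j=(\mathbf 1+s_j)/2$. Draw $i$ uniformly, and set $\theta=\frac12\mathbf 1+\epsilon s_i$. Then $a_i-a_j=\epsilon$ for all $j\ne i$.

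Let $\Lambda=\ln(2^mP_\theta(x))$. Outcomes with $\Lambda\le t$ have probability at most $e^t2^{-m}$, and the reports do not depend on $i$. So the mechanism selects $i$ with probability at most $P(\Lambda>t)+e^t/n$.

Given $i$, the variable $\Lambda$ is a sum of $m$ independent terms, each with mean $2\epsilon^2+O(\epsilon^4)$ and variance $4\epsilon^2+O(\epsilon^4)$. Take $t=(c+\frac12)\ln n$. By Chebyshev's inequality, as $\epsilon\to0$ the success probability is at most
$$\frac{4c}{(\frac12-c)^2\ln n}+n^{c-1/2}+o(1).$$
This is below $1-\delta$ for large $n$ and small $\epsilon$. So for some $i$ the mechanism fails with $m$ events. □
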